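# The replicator ascent method can need exponentially many restarts

Claude

*Autonomous unpublished manuscript*

**Abstract** Ahmed and Still proposed to accelerate the replicator iteration on the unit simplex by a line maximization along the replicator direction. We study the global behavior of this ascent method for strictly concave quadratic objectives in $n$ variables, in exact arithmetic. On the clique problem for the complete graph, from a uniformly random start, the method converges to a non-KKT point with probability tending to one as $n\to\infty$. Such a failure can be repaired by reviving one coordinate that violates the KKT conditions and restarting. At most $2^n-1$ exact runs are then needed, and we show that this is sharp up to a factor 8. For every $n\ge4$ we construct a problem with integer data of polynomial size that requires $2^{n-3}$ runs from the barycenter, if the coordinate is chosen by smallest index, largest violation or greatest improvement. This holds for all improving jump lengths, and also under a small positive stopping tolerance that does not exceed the jump lengths.

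**Keywords** Optimization over the simplex · Replicator transformation · Line maximization · Restarts · Exponential lower bound

**Mathematics Subject Classification** 90C20 · 90C60 · 65K05

## 1 Introduction

This article is concerned with the limitations of an ascent method for maximizing a polynomial over the unit simplex. Ahmed and Still [1] compare two algorithms for this problem. Their Method 1 is the replicator iteration $x\mapsto y(x)$, whose monotonicity is classical (see [3]) and whose convergence in the quadratic case is treated in [9, 10]. Their Method 2 maximizes the objective on the feasible part of the ray from $x$ through $y(x)$. It is considerably faster in their experiments, and they apply it to clique problems with up to 2000 vertices.

A step of Method 2 may reach the boundary of the simplex, and a coordinate that has become zero stays zero. The limit can therefore be a critical point which is not a KKT point. By [1, Lemma 5], any such point can be improved by a short jump towards a suitable vertex. This raises two questions. Is the loss of coordinates an exceptional event? And how many jumps are needed if Method 2 is restarted after each of them? We consider both for strictly concave quadratic objectives, where Method 1 converges to the maximizer from every positive starting point. The results carry over to homogeneous representations of these objectives of any degree $d\ge2$.

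The closest positive results are those of Tseng, Bomze and Schachinger [11], who analyze line searches along replicator and affine scaling directions that keep the iterates in the relative interior. Exponential lower bounds have a long history for pivoting methods. For the simplex method they were obtained in [8] (largest coefficient), [7] (greatest improvement) and [2] (smallest index), and for positive definite complementarity problems in [6]. Closest to our setting is the bound of De Loera, Haddock and Rademacher [5] for Wolfe's nearest point method [12] with the minimum norm insertion rule. From this literature we take the idea of making an algorithm run through a binary counter by means of geometrically scaled data. Those constructions do not apply to Method 2, which may take infinitely many nonlinear steps between two restarts. We know of no earlier lower bound for the number of its restarts.

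Section 2 collects basic facts on Method 2. In Sect. 3 we show that, on the complete graph, a uniformly random start leads to the loss of at least $\log_4\ln n-10$ vertices with probability tending to one (Theorem 1). Section 4 contains the main result (Theorem 2): under each of three standard rules for reviving a single coordinate, the worst-case number of exact runs lies between $2^{n-3}$ and $2^n-1$. Section 5 closes with open questions.

## 2 Preliminaries

We consider the problem

$$P:\quad \max f(x)\quad\text{s.t.}\quad x\in\Delta_n:=\{x\in\mathbb R^n\mid e^Tx=1,\ x\ge0\},$$

where $e$ is the all-one vector. The unit vectors are denoted by $e_i$, and $\|\cdot\|$ is the Euclidean norm. Throughout, $f$ is a quadratic polynomial that is strictly concave on $\Delta_n$, i.e.,

$$q(v):=-v^T\nabla^2f\,v>0\quad\text{for all }v\neq0\text{ with }e^Tv=0.$$

For $x\in\Delta_n$ we put

$$\lambda=x^T\nabla f(x),\qquad g_i=\frac{\partial f(x)}{\partial x_i}-\lambda,\qquad s_i=x_ig_i,\qquad V=\sum_{i=1}^n x_ig_i^2 ,$$

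and display the argument $x$ where necessary. Note that $g_i=\nabla f(x)^T(e_i-x)$ and

$$e^Ts=0,\qquad \nabla f(x)^Ts=V,\qquad \|s\|^2\le V. \tag{1}$$

The point $x$ is *critical* if $s(x)=0$. It is a *KKT point* if moreover $g_i(x)\le0$ for all $i$. By strict concavity, the maximizer is the only KKT point.

If $s\ne0$, then $f(x+ts)=f(x)+tV-t^2q(s)/2$. The unconstrained optimal step and the largest feasible step are

$$\bar t=\frac{V}{q(s)},\qquad t^*=\frac1{\max\{-g_i\mid x_i>0\}}.$$

In this notation the ascent method of [1] reads as follows. We keep its original number.

---
**Method 2** Ascent method of Ahmed and Still

Input: $x^{(0)}\in\Delta_n$. For $k=0,1,\dots$, as long as $s(x^{(k)})\neq0$:

1. Compute $t_k=\min\{\bar t,t^*\}$ at $x^{(k)}$.
2. Put $x^{(k+1)}=x^{(k)}+t_ks(x^{(k)})$.

---

A step with $t^*\le\bar t$ is called a *boundary step*. It sets at least one positive coordinate to zero. Since zero coordinates remain zero, there are fewer than $n$ boundary steps.

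**Remark 1** In [1] the objective is a form $F(x)=A\cdot x^d$ with a positive symmetric tensor $A$, and $y_i(x)=x_i\,\partial_iF(x)/(dF(x))$. For any $d\ge2$ and all large $\alpha$, homogenization with powers of $e^Tx$ gives such a form with $F=f+\alpha$ on $\Delta_n$. Then

$$y(x)-x=\frac{s(x)}{dF(x)}.$$

Hence the iterates above are those of [1, Method 2], whatever $d$ and $\alpha$ are. The approximate step (3') of [1, Sect. 4.3] gives the same iterates, because $F$ is a concave quadratic on every search line.

**Lemma 1** *A step $x'=x+ts$ of Method 2 satisfies*

$$f(x')-f(x)\ \ge\ \tfrac12\,tV\ \ge\ \tfrac12\,q(x'-x). \tag{2}$$

*If $f(x)=-\frac12\|Mx-c\|^2$, where $M$ has columns $M_i$, then*

$$1/\bar t\ \le\ \sum_{i=1}^n x_i\|M_i\|^2. \tag{3}$$

*Proof* Relation (2) follows from $t\,q(s)\le V$. For (3), the Cauchy–Schwarz inequality gives $q(s)=\|\sum_i x_ig_iM_i\|^2\le V\sum_ix_i\|M_i\|^2$. □

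**Lemma 2** *The problem $P$ has at most $2^n-1$ critical points, and Method 2 terminates at or converges to one of them.*

*Proof* A critical point is stationary for $f$ on the affine hull of the face given by its support. So there is at most one for each nonempty support.

By (1) we have $\bar t\ge1/\|\nabla^2f\|$. Since the $g_i$ are bounded on $\Delta_n$, the step $t^*$ is also bounded away from zero. For an infinite sequence of iterates, (2) therefore yields $V(x^{(k)})\to0$ and $x^{(k+1)}-x^{(k)}\to0$. The limit points thus form a connected set of critical points, which must be a singleton. □

**Remark 2** From a positive starting point, Method 1 converges to the maximizer of $P$. Indeed, its limit points form a connected set of critical points [1, Lemmas 4 and 6], so it has a limit $\bar x$. If $\bar x_j=0$ and $g_j(\bar x)>0$, then the positive numbers $x_j^{(k)}$ would eventually increase, which is impossible. Together with the proof of Lemma 2, this argument also covers the damped steps $t=\min\{\bar t,\theta t^*\}$ with fixed $0<\theta<1$ (cf. [11]). The effects below are thus caused by the full boundary step.

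## 3 An application: cliques in the complete graph

For the complete graph, the regularized clique problem (see [4] and [1, Sect. 3.2]) has the objective $f(x)=-\tau\|x\|^2$ with $\tau>0$. Here $g_i=2\tau(\|x\|^2-x_i)$. The critical points are the uniform distributions $x^C$ on the nonempty sets $C\subset\{1,\dots,n\}$, and only the barycenter is a KKT point.

**Theorem 1** *Let $f(x)=-\tau\|x\|^2$, $\tau>0$, and let $x^{(0)}$ be uniformly distributed on $\Delta_n$. With probability tending to one as $n\to\infty$, Method 2 converges to a point $x^C$ with*

$$|C|\le n-\log_4\ln n+10 .$$

*Proof* Put $u_i=nx_i$ and write $\langle\cdot\rangle$ for the average over $i$. Let $p=\langle u^2\rangle\ge1$ and $U=\max_iu_i$. After rescaling the step length, a step takes the form $u_i'=u_i(1+\theta(p-u_i))$, where $\theta=\min\{\bar\theta,\theta^*\}$ and

$$\bar\theta=\frac{\langle u(u-p)^2\rangle}{\langle u^2(u-p)^2\rangle},\qquad \theta^*=\frac1{U-p}.$$

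We can write $u_i^{(0)}=\xi_i/\langle\xi\rangle$ with independent standard exponential variables $\xi_i$. The following statements hold with probability tending to one:

- (a) $p_0\le3$ and $\langle (u^{(0)})^4\rangle\le25$;
- (b) at least $n/16$ of the $u_i^{(0)}$ lie in $[1/8,1/4]$;
- (c) $0.9\ln n\le U_0\le1.1\ln n$;
- (d) every point of $[0,U_0/2]$ is within distance 1 of some $u_i^{(0)}$.

Indeed, $\max_i\xi_i/\ln n\to1$ and $\max_i|u_i^{(0)}-\xi_i|\to0$ in probability. With the law of large numbers this gives (a)–(c). An interval of length $1/2$ in $[0,0.6\ln n]$ contains no $\xi_i$ with probability at most $\exp(-n^{0.4}/2)$, and a union bound gives (d).

Assume (a)–(d). Since $f$ increases, $1\le p_k\le3$ for all $k$. Suppose that steps $0,\dots,k-1$ are boundary steps and that $U_0,\dots,U_k\ge4^9$. We show that step $k$ is a boundary step and that $U_{k+1}\ge U_k/4$.

Step $l<k$ applies to every coordinate the map

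$$\psi_l(u)=\frac{u(U_l-u)}{U_l-p_l}.$$

On $[0,U_l]$ this map has Lipschitz constant $c_l=U_l/(U_l-p_l)\le1+6/U_l$. Its maximum is attained at $U_l/2$ and is at most $U_l/2$. Hence $U_{l+1}\le U_l/2$, and $c_0\cdots c_{k-1}\le\exp(6\cdot4^{-9})\le2$. This has three consequences.

First, $u_i^{(l)}\le2u_i^{(0)}$ for $l\le k$. So at step $k$ the denominator of $\bar\theta$ is at most $\langle u^4\rangle+p^3\le427$.

Second, $\psi_l(u)\ge u$ for $0\le u\le1$. So the coordinates in (b) stay in $[1/8,1/2]$, and the numerator of $\bar\theta$ is at least $\frac1{16}\cdot\frac18\cdot\frac14=\frac1{512}$. As $512\cdot427<4^9-3$, we obtain $\bar\theta>\theta^*$, and step $k$ is a boundary step.

Third, $\psi_l([0,U_l/2])\supset[0,U_{l+1}]$. By (d) and the Lipschitz bounds, every point of $[0,U_k/2]$ is within distance 2 of some $u_i^{(k)}$. Applying this to $U_k/2$ gives

$$U_{k+1}\ge\frac{U_k^2/4-4}{U_k-1}\ge\frac{U_k}4 .$$

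By induction, step $k$ is a boundary step whenever $4^{-k}U_0\ge4^9$. By (c) there are at least $\log_4\ln n-10$ such steps. Each removes a coordinate, and Lemma 2 completes the proof. □

**Remark 3** The constant $4^9$ is far from optimal. In the first step, $p\to2$ and $\bar\theta\to1/4$ in probability. So the limiting condition for a boundary step is only $U_0\ge6$.

## 4 The ascent method with restarts

### 4.1 The method and an upper bound

Fix a tolerance $\varepsilon\ge0$. A *run* is an execution of Method 2 that is either stopped at some iterate with $\|s\|\le\varepsilon$ or continued to its limit. This iterate or limit is the *output* of the run. For $\varepsilon=0$ we speak of *exact runs*. By Remark 1, the stopping test $\|y(x)-x\|\le\varepsilon'$ of [1] is covered with $\varepsilon=\varepsilon'd\max_{\Delta_n}F$. Combining runs with the jump of [1, Lemma 5] leads to the following algorithm.

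---
**Method 3** Ascent method with restarts

Input: $x\in\Delta_n$, $\varepsilon\ge0$, an index rule.

1. Perform a run from $x$, with output $\hat x$.
2. Put $J=\{j\mid \hat x_j=0,\ g_j(\hat x)>0\}$. If $J=\emptyset$, stop.
3. Select $j\in J$ by the index rule.
4. Choose $\sigma\in(0,1)$ with $\sigma\ge\varepsilon$ such that $x=\hat x+\sigma(e_j-\hat x)$ satisfies $f(x)>f(\hat x)$. Go to 1.

---

For $\varepsilon=0$, every improving jump length $\sigma\in(0,1)$ is allowed, and one always exists. We consider three rules for the choice of $j\in J$:

- (R1) *Smallest index:* $j=\min J$.
- (R2) *Largest violation:* $j$ maximizes $g_j(\hat x)$.
- (R3) *Greatest improvement:* $j$ maximizes $\max_{0\le\sigma\le1}f(\hat x+\sigma(e_j-\hat x))$.

**Lemma 3** *For $\varepsilon=0$ and any index rule, Method 3 stops at the maximizer of $P$ after at most $2^n-1$ runs.*

*Proof* The outputs are critical points with strictly increasing values, so Lemma 2 bounds their number. A critical point with $J=\emptyset$ is a KKT point. □

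### 4.2 A family of least squares problems

Let $n\ge4$, $m=n-3$ and $I=\{1,\dots,m\}$. We use the constants

$$K=18n,\qquad a_i=K^i\ \ (1\le i\le m+1),\qquad a=a_{m+1},\qquad \Gamma=a^{6n},\qquad L_i=\Gamma^6a^{6(m-i)}\ \ (i\in I).$$

They satisfy

$$K\ge72,\qquad a\ge K^2,\qquad \Gamma\ge a^{24},\qquad \Gamma^6\le L_i\le L_1=\Gamma^7a^{-24},$$

which will be used without further mention. With $z_i=L_ix_i$ for $i\in I$ and $b(x)=a^2(x_{m+2}-x_{m+3})$, define the residuals

$$\begin{aligned}
r_i&=z_i-a_i,\qquad i\in I,\\
r_{m+1}&=\sum_{i\in I}a_i^2z_i+\Gamma^2\big(x_{m+1}-\tfrac13\big),\\
r_{m+2}&=\sum_{i\in I}z_i+a+b(x),
\end{aligned}$$

and the objective

$$f(x)=-\tfrac12\|r(x)\|^2=-\tfrac12\|Mx-c\|^2. \tag{4}$$

The entries of $M$ and $c$ are integers with $O(n^2\log n)$ bits. The equations $Mv=0$, $e^Tv=0$ imply $v=0$, so $f$ is strictly concave on $\Delta_n$. The system $r(x)=0$, $e^Tx=1$ has a positive solution, whose last three coordinates are close to $1/3$. The maximizer therefore satisfies strict complementarity and the second order sufficient condition, which are the hypotheses of the local convergence result [1, Theorem 3(b)].

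**Theorem 2** *Let $n\ge4$, let $f$ be given by (4), and let $0\le\varepsilon\le\Gamma^{-7}$. There is a neighborhood of the barycenter in $\Delta_n$ such that, from every starting point in it, Method 3 with any of the rules (R1), (R2), (R3) performs exactly $2^{n-3}$ runs. This holds for all jump lengths allowed in step 4, and the jump length that maximizes $f$ is always allowed.*

The coordinates $x_1,\dots,x_m$ act as binary digits, where digit $i$ is one if $x_i>0$. All three rules revive the lowest zero digit $j$. As $z_j$ grows, the residual $r_{m+2}$ becomes positive. A change of $b$ would remove this residual at no cost, but $b$ moves very slowly along the replicator direction. Before it can react, boundary steps have erased all digits below $j$. So each restart adds one to the counter. The residual $r_{m+1}$ is needed only to make (R3) agree with the other two rules.

### 4.3 Properties of a single run

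From now on $f$ is given by (4) and $0\le\varepsilon\le\Gamma^{-7}$. For $i\in I$ put

$$\varphi_i=-(r_i+a_i^2r_{m+1}+r_{m+2}).$$

Then $\lambda=-r^TMx$ and

$$g_i=L_i\varphi_i-\lambda\ \ (i\in I),\qquad g_{m+1}=-\Gamma^2r_{m+1}-\lambda,\qquad g_{m+2}=-a^2r_{m+2}-\lambda,\qquad g_{m+3}=a^2r_{m+2}-\lambda. \tag{5}$$

With $\gamma=\max_{i>m}|g_i|$ it follows that

$$|\lambda|\le\gamma,\qquad |r_{m+1}|\le2\gamma/\Gamma^2,\qquad |r_{m+2}|\le\gamma/a^2. \tag{6}$$

For $i\in I$ we have $\|M_i\|=L_i(2+a_i^4)^{1/2}$, so

$$L_ia_i^2\le\|M_i\|\le\tfrac32L_ia_i^2\le\tfrac12L_ia^2\quad(i\in I),\qquad \|M_i\|\le\Gamma^2\quad(i>m). \tag{7}$$

Once Method 3 has entered the level set

$$\Omega=\{x\in\Delta_n\mid\|r(x)\|\le2a\},$$

it never leaves it. Since $-2a^2\le f\le0$ on $\Omega$, relation (2) shows that the steps of a run in $\Omega$ satisfy

$$\sum_kt_kV(x^{(k)})\le4a^2. \tag{8}$$

**Lemma 4** *Let $x\in\Omega$.*

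*(a) We have $z_i\le3a$ for $i\in I$ and $x_i\ge1/4$ for $i>m$. Moreover $\|Mx\|\le\Gamma^2$ and $\gamma\le\min\{4\|s\|,2\sqrt V\}$.*

*(b) If $\|s(x)\|\le\varepsilon$, then $|\lambda|\le4\varepsilon$ and $|\varphi_i+r_i|\le\varepsilon$ for $i\in I$. Moreover $|r_i|\le2\varepsilon$ for $i=m+1,m+2$ and for all $i\in I$ with $z_i\ge\Gamma^{-3}$.*

*Proof* (a) We have $z_i\le a_i+2a\le3a$. Consequently

$$\sum_{i\in I}x_i\le\frac{3an}{\Gamma^6},\qquad \big|x_{m+1}-\tfrac13\big|\le\frac{a^3}{\Gamma^2},\qquad |x_{m+2}-x_{m+3}|\le\frac{3n}a .$$

All three bounds are below $1/100$. This gives $x_i\ge1/4$ for $i>m$, and hence the bound on $\gamma$. Finally, $\|Mx\|\le2a+\|c\|\le\Gamma^2$.

(b) By (a), $\gamma\le4\varepsilon$. So (6) gives the bounds on $\lambda$, $r_{m+1}$, $r_{m+2}$ and $\varphi_i+r_i$. From $s_i=z_i\varphi_i-x_i\lambda$ we get $|z_i\varphi_i|\le5\varepsilon$. If $z_i\ge\Gamma^{-3}$, then $|r_i|\le\varepsilon+5\varepsilon/z_i\le1$. Thus $z_i\ge a_i-1\ge5$, and the same inequality yields $|r_i|\le2\varepsilon$. □

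**Definition 1** A point $\hat x\in\Omega$ *represents* $S\subset I$ if $\|s(\hat x)\|\le\varepsilon$, $z_i\ge\Gamma^{-3}$ for $i\in S$, and $z_i=0$ for $i\in I\setminus S$.

**Lemma 5** *Let $\hat x$ represent $S$. Then $J=I\setminus S$. If $S\neq I$, each of the rules (R1)–(R3) selects $j=\min J$, and $g_j(\hat x)\ge L_ja_j/2$. The optimal jump length lies in $[\Gamma^{-7},1)$ and increases $f$ by at least $1/(32a_j^2)$.*

*Proof* The zero coordinates of $\hat x$ are those in $I\setminus S$. For such an index $j$ put $\kappa_j=\|M(e_j-\hat x)\|$. Since $r_j=-a_j$, Lemma 4, (5) and (7) give

$$\tfrac12L_ja_j\le g_j\le2L_ja_j,\qquad \tfrac12L_ja_j^2\le\kappa_j\le2L_ja_j^2 .$$

In particular $J=I\setminus S$. A jump of length $\sigma$ changes $f$ by

$$h_j(\sigma)=g_j\sigma-\tfrac12\kappa_j^2\sigma^2 . \tag{9}$$

The maximizer $g_j/\kappa_j^2$ of $h_j$ lies between $1/(8L_ja_j^3)\ge\Gamma^{-7}$ and $8/(L_ja_j^3)<1$. The maximum $g_j^2/(2\kappa_j^2)$ lies between $1/(32a_j^2)$ and $8/a_j^2$. When $j$ increases by one, $L_ja_j$ is divided by $a^6/K>4$, and $a_j^{-2}$ is divided by $K^2>256$. So both the violation and the best improvement are strictly decreasing in $j\in J$. □

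We now describe how digits are erased. Fix $j\in\{1,\dots,m+1\}$ and $H\subset\{j,\dots,m\}$. We call $x\in\Omega$ *admissible* for $(j,H)$ if

$$z_l\ge\Gamma^{-3}\quad(l\in H),\qquad z_l=0\quad(l\in\{j,\dots,m\}\setminus H).$$

Put $\beta(x)=a+b(x)+\sum_{l\in H}a_l$. Whenever the second of these conditions holds,

$$r_{m+2}=\beta+\sum_{l\in H}r_l+\sum_{i<j}z_i. \tag{10}$$

**Lemma 6** *Let $x$ be admissible for $(j,H)$, with $\beta(x)\ge a_j/2$ and $x_i>0$ for some $i<j$. If $V(x)\le\Gamma$, then the step from $x$ is a boundary step with $t\le\Gamma^{-6}$.*

*Proof* By Lemma 4(a) and (6), $|\lambda|\le2\sqrt\Gamma$ and $|r_{m+1}|\le1/\Gamma$. For $l\in H$ we have

$$\Gamma\ge x_lg_l^2=z_lL_l(g_l/L_l)^2\ge\Gamma^3(g_l/L_l)^2 .$$

Hence $|\varphi_l|\le2/\Gamma$, and $r_l+r_{m+2}\ge-(2+a^2)/\Gamma\ge-1/n$. Substituting into (10) gives $(1+|H|)\,r_{m+2}\ge a_j/2-1\ge a_j/4$. Since $j\ge2$, we obtain

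$$r_{m+2}\ge\frac{a_j}{4n}\ge4a_{j-1}.$$

Let $i$ be the smallest index with $x_i>0$. Then $i<j$ and

$$\varphi_i=a_i-z_i-a_i^2r_{m+1}-r_{m+2}\le1-3a_{j-1}\le-4 .$$

So $g_i\le-3L_i$. This implies $t^*\le1/(3L_i)$, and also $x_iL_i^2\le V\le\Gamma$. By (3) and (7),

$$\frac1{\bar t}\le x_iL_i^2a^4+\sum_{i<l\le m}\tfrac14z_lL_la^4+\Gamma^4\le\Gamma a^4+\frac na\,L_i+\Gamma^4\le L_i .$$

Thus $t=t^*<\bar t$ and $t\le\Gamma^{-6}$. □

**Lemma 7** *Suppose that all iterates of a run are admissible for $(j,H)$ and that $\beta(x^{(0)})\ge3a_j/4$. Then its output represents $H$.*

*Proof* Admissibility is a closed condition, so the output $\hat x$ is admissible. It also satisfies $\|s(\hat x)\|\le\varepsilon$. It remains to show that $\hat x_i=0$ for $i<j$.

Suppose that $\hat x_i>0$ for some $i<j$. Then $x_i>0$ throughout the run. We claim that $\beta\ge a_j/2$ at all iterates. Assume this for $x^{(0)},\dots,x^{(k)}$, and consider the steps taken from these points. By (1), a step changes $\beta$ by at most $2a^2t\sqrt V$.

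- If $V>\Gamma$, then $t\sqrt V\le tV/\sqrt\Gamma$. By (8), these steps change $\beta$ by at most $8a^4/\sqrt\Gamma\le1$ in total.
- If $V\le\Gamma$, then Lemma 6 applies. There are fewer than $n$ such steps, and they change $\beta$ by at most $2na^2\Gamma^{-6}\sqrt\Gamma\le1$ in total.

Hence $\beta(x^{(k+1)})\ge3a_j/4-2\ge a_j/2$, which proves the claim. By continuity, $\beta(\hat x)\ge a_j/2$. On the other hand, (10) and Lemma 4(b) give $\beta(\hat x)\le2n\varepsilon<1$, a contradiction. □

### 4.4 Proof of the lower bound

The next lemma shows that a restart adds one to the counter. The jump may be arbitrarily short, so the first step after it needs separate attention.

**Lemma 8** *Let $\hat x$ represent $S\ne I$. Put $j=\min(I\setminus S)$ and $H=\{j\}\cup\{l\in S\mid l>j\}$. Let $x=\hat x+\sigma(e_j-\hat x)$ be any point allowed in step 4 of Method 3. Then the output of a run from $x$ represents $H$.*

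*Proof* Let $D=\{j,\dots,m\}\setminus H$. The coordinates in $D$ vanish at $\hat x$ and throughout the run. At these points $W:=\sum_{i\notin D}r_i^2$ differs from $-2f$ by a constant. Lemma 4(b) gives $W(\hat x)\le a_j^2+4n\varepsilon^2$.

It suffices to find an iterate $x'$ of the run with

$$f(x')\ge f(\hat x)+\tfrac12\Gamma^{-2},\qquad \beta(x')\ge\tfrac34a_j. \tag{11}$$

Indeed, at $x'$ and all later iterates we then have, for $l\in H$,

$$(a_l-z_l)^2\le W\le a_j^2+4n\varepsilon^2-\Gamma^{-2}\le a_l^2-\tfrac12\Gamma^{-2}.$$

Hence $z_l\ge1/(4a_l\Gamma^2)\ge\Gamma^{-3}$. So these iterates are admissible, and Lemma 7 applies to the run from $x'$.

By (10) and Lemma 4(b),

$$\beta(\hat x)\ge a_j-\sum_{i<j}a_i-2n\varepsilon\ge\tfrac34a_j+2 .$$

Put $\delta=z_j(x)=\sigma L_j$. As $x\in\Omega$, we have $\delta\le3a$ and $\sigma\le3a\Gamma^{-6}$. The jump changes $b$ by at most $\sigma a^2\le1$, so $\beta(x)\ge\frac34a_j+1$.

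*Case 1: $|g_j(x)|\le L_j$.* For the function $h_j$ in (9) we have $h_j'(\sigma)=g_j(x)/(1-\sigma)$. By Lemma 5, $|h_j'(\sigma)|\le2L_j\le h_j'(0)/2$, and therefore

$$h_j(\sigma)=\frac{h_j'(0)^2-h_j'(\sigma)^2}{2\kappa_j^2}\ge\frac34\cdot\frac1{32a_j^2}\ge\Gamma^{-2}.$$

Thus (11) holds with $x'=x$.

*Case 2: $|g_j(x)|>L_j$.* Quantities without an argument are now evaluated at $x$. We have

$$V\ge x_jg_j^2\ge\delta L_j\ge\Gamma^6\delta. \tag{12}$$

Write $r(x)=\sigma M_j+(r(\hat x)-\sigma M\hat x)$. By Lemma 4 and $\varepsilon\le\sigma$, the components of the bracket with index in $S\cup\{m+1,m+2\}$ have modulus at most $(2+\Gamma^2)\sigma\le\delta/2$. Hence

$$|r_i|\le\delta/2\quad(i\in S),\qquad r_j=\delta-a_j,\qquad |r_{m+1}|\le a^2\delta,\qquad \delta/2\le r_{m+2}\le2\delta. \tag{13}$$

In particular $r_{m+2}>2\varepsilon$. By Lemma 4(b), the run cannot stop at $x$. Let $x'=x+ts$ be the next iterate.

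In $\lambda=-r^TMx$, the terms with index in $D$ vanish, and the term with index $j$ has modulus at most $2a\delta$. So (13) gives $|\lambda|\le2a\delta+2a^2\Gamma^2\delta\le\frac12\Gamma^3\delta$. It also gives $|\varphi_i|\le a^4\delta$ for $i\in S$ and $|\varphi_j-a_j|\le a^4\delta$. By (5),

$$\gamma\le\Gamma^3\delta,\qquad |g_i|\le2L_1a^4\delta\quad(i\in S),\qquad |g_j-L_ja_j|\le2L_1a^4\delta .$$

Consequently $-g_i\le\Gamma^7\delta$ on the support of $x$, so $t^*\ge1/(\Gamma^7\delta)$. Using $z_i\le3a$ and $z_j=\delta$, we also find $z_i|g_i|\le7L_1a^5\delta$ for all $i\in I$. With (7) this yields

$$\|Ms\|\le\sum_{i\in I}a^2z_i|g_i|+\Gamma^2\gamma\le7nL_1a^7\delta+\Gamma^5\delta\le\Gamma^7\delta .$$

By (12), $\bar t=V/\|Ms\|^2\ge1/(\Gamma^8\delta)$. Hence $t\ge1/(\Gamma^8\delta)$, and (2) gives $f(x')-f(x)\ge\frac12\Gamma^{-2}$.

Finally, (8) and (12) imply $t\le4a^2/(\Gamma^6\delta)$. So the step changes $\beta$ by at most $a^2t\gamma\le4a^4\Gamma^{-3}\le1$. This proves (11). □

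It remains to treat the first run. For $x\in\Delta_n$ put $\nu=x_{m+1}+x_{m+2}+x_{m+3}$. If $\nu>0$, define $x^\circ\in\Delta_n$ by $x_i^\circ=0$ for $i\in I$ and $x_i^\circ=x_i/\nu$ for $i>m$. The set

$$X_0=\big\{x\in\Delta_n\ \big|\ \nu>1/n,\ \ |x_i^\circ-\tfrac13|<\Gamma^{-2}\text{ for }i>m\big\}$$

is an open neighborhood of the barycenter in $\Delta_n$.

**Lemma 9** *The output of a run starting in $X_0$ represents the empty set.*

*Proof* Consider an iterate $x\notin\Omega$ with

$$\nu\ge1/n,\qquad |x_i^\circ-\tfrac13|\le2\Gamma^{-2}\quad(i>m), \tag{14}$$

and put $\rho=\|r(x)\|>2a$. We have $\|r(x^\circ)\|^2\le2a_m^2+4+(a+1)^2\le2a^2$. By concavity,

$$\bar g:=\sum_ix_i^\circ g_i=\nabla f(x)^T(x^\circ-x)\ge f(x^\circ)-f(x)\ge\rho^2/4 .$$

Thus $\sum_{i>m}s_i=\nu\bar g\ge a^2/n$. In particular $\|s\|>1$, and the run does not stop at $x$.

Since $\sum_{i\in I}x_ig_i=-\nu\bar g$, the Cauchy–Schwarz inequality gives $\nu^2\bar g^2\le(1-\nu)V$. Moreover $1-\nu=\sum_{i\in I}z_i/L_i\le2n\rho\,\Gamma^{-6}$. Therefore

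$$V\ge\frac{\Gamma^6\rho^3}{32n^3}.$$

Let $x'=x+ts$ be the next iterate, with corresponding values $\nu'$ and $\rho'$. Then $\nu'=\nu(1+t\bar g)\ge\nu$, and $tV\le\rho^2-\rho'^2$ by (2). For $i>m$, (5) gives $|g_i-\bar g|\le2\Gamma^2\rho$. Hence

$$|(x')_i^\circ-x_i^\circ|=\frac{t\,x_i^\circ\,|g_i-\bar g|}{1+t\bar g}\le2\Gamma^2\rho\,t\le\frac{64n^3}{\Gamma^4}\Big(1-\frac{\rho'^2}{\rho^2}\Big).$$

Now suppose that $x^{(0)},\dots,x^{(k)}$ lie outside $\Omega$ and satisfy (14). We sum the last estimate over the steps from these points. The bracket is at most 1 in the last step and at most $2\ln(\rho/\rho')$ in the others. As $\|r\|\le\Gamma^7$ on $\Delta_n$, the total change of $x_i^\circ$ is at most

$$64n^3\,\Gamma^{-4}(1+14\ln\Gamma)\le\Gamma^{-2}.$$

So $x^{(k+1)}$ satisfies (14) as well.

By Lemma 2, the inequality $\|s\|>1$ cannot hold forever. Hence the run has a first iterate in $\Omega$, and this iterate satisfies (14). There $|b|\le4a^2\Gamma^{-2}\le1$. For $j=m+1$ and $H=\emptyset$, all points of $\Omega$ are admissible, and at this iterate $\beta=a+b\ge3a/4$. The assertion follows from Lemma 7. □

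*Proof of Theorem 2* Start in $X_0$. By Lemma 9, the first output represents $\emptyset$. Suppose that an output represents $S\ne I$. By Lemma 5, the method does not stop, each of the three rules selects $j=\min(I\setminus S)$, and the optimal jump length is allowed. By Lemma 8, for any allowed jump the next output represents

$$(S\setminus\{1,\dots,j-1\})\cup\{j\}.$$

So the number $\sum_{i\in S}2^{i-1}$ increases by exactly one. The set $I$ is reached in run $2^m=2^{n-3}$. Then $J=\emptyset$ by Lemma 5, and the method stops. □

## 5 Conclusion

For strictly concave quadratic objectives, the replicator iteration reaches the maximizer from every positive starting point. This guarantee does not extend to the ascent method with full line maximization, which fails with probability tending to one even on the complete graph. Reviving one coordinate at a time restores convergence, but under the smallest index, largest violation and greatest improvement rules the worst-case number of exact runs is of order $2^n$.

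Our examples are exponentially ill-conditioned, and Theorem 2 concerns exact arithmetic and the three rules stated. It remains open whether a randomized or history-dependent rule, or the simultaneous revival of all violating coordinates, always needs only polynomially many runs.
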